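# The Price of Fairness in Linear Bandits With and Without Free Disposal

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Pandey and Ray Chowdhury (2026a) bound the $p$-mean regret of $d$-dimensional linear bandits by $\widetilde O(\sigma d^{1+|p|/2}/\sqrt T)$ for $p<0$, and ask whether this is tight. We determine how far the bound can be improved under *free disposal*, meaning that any part of an arm is again an arm.

Partition the $d$ items greedily into largest arms, and let $n_r$ count the parts of size about $r$. For every family with bounded correlation gap, including every matroid and every matching constraint, the minimax $p$-mean regret is, up to logarithms, the minimax average regret plus
$$\sigma\max_r\, r\,n_r^{\max\{1,-p\}/2}\big/\sqrt T .$$
The maximum is over those $r$ for which $n_r$ exceeds a constant. One algorithm attains this rate for all $p\le1$. The worst case over all arm sets with free disposal is $\widetilde\Theta(\sigma d^{\max\{1,-p/2\}}/\sqrt T)$.

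Free disposal cannot be dropped, even with binary features and non-negative weights. We construct a family whose regret at $p=-2$ is $\widetilde\Omega(\sigma d^{9/8}/\sqrt T)$, and falls to $\widetilde O(\sigma d/\sqrt T)$ once dominated arms are added.

## 1 Introduction

The $p$-mean regret treats each round of a bandit problem as a person and scores the learner by a power mean of the expected rewards. When $p$ is negative, a short run of poorly served rounds can dominate the score. The learner must therefore secure a fraction of the optimal reward long before it can identify a near-optimal arm.

For $k$ unrelated arms this cost is understood: the minimax rate is $\widetilde\Theta(\sigma\sqrt{k^{\max\{1,-p\}}/T})$ (Sarkar et al., 2026b). For linear bandits, Sarkar et al. (2026a) prove an upper bound with dimension dependence $d^{1+|p|/2}$. The available lower bounds come from average regret (Dani et al., 2008) and from embedding $d$ unrelated arms, and together they give $d^{\max\{1,-p/2\}}$. None of these bounds says which feature of an arm set makes fairness expensive.

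We answer this question for allocation problems, where an arm is a feasible bundle of items and only the noisy total reward is observed. Our contributions are as follows.

(i) We prove a lower bound for each individual family of bundles that is closed under taking subsets (Theorem 4.1). It is read off a greedy partition of the items and has no logarithmic loss.

(ii) We give an algorithm, FairPack, that matches it up to logarithms whenever the correlation gap is bounded (Theorem 4.2 and Corollary 4.1). On every such family, fairness costs at most logarithmic factors down to $p=-1$.

(iii) Over all down-closed subsets of $\mathbb R^d_+$, we show that the exponent $1+|p|/2$ improves to $\max\{1,|p|/2\}$ and no further (Corollary 4.2).

(iv) We construct families that are not closed under subsets and on which these rates fail by a polynomial factor (Theorem 4.3). In particular, $d^{\max\{1,|p|/2\}}$ is not the rate for general linear bandits.

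Appendix A discusses earlier work and the origins of the tools we use.

## 2 Problem Statement

In round $t\le T$ the learner picks $x_t$ from a known compact set $\mathcal X\subset\mathbb R^d$ and observes a reward with mean $\langle x_t,\theta\rangle$. Write $\mu=\max_{x\in\mathcal X}\langle x,\theta\rangle$ and $m_t=\mathbb E\langle x_t,\theta\rangle$. For $p\le1$, the $p$-mean regret is
$$\mathrm R_T^p=\mu-\Big(\frac1T\sum_{t=1}^T m_t^p\Big)^{1/p},$$
with the geometric mean at $p=0$. It can only grow as $p$ decreases, and $p=1$ gives the average regret.

**Assumption 2.1.** Rewards are independent given the arms, and are $\sigma$-sub-Gaussian for a known $\sigma\ge1$. Every arm satisfies $0\le\langle x,\theta\rangle\le1$.

Let $\mathfrak R_T^p(\mathcal X)$ be the minimax value of $\mathrm R^p_T$ over these instances.

**Remark 2.1.** Sarkar et al. (2026a) require $\|x\|_2,\|\theta\|_2\le1$. Our hard instances have Gaussian noise, $x\in[0,1]^d$ and $\theta\in[0,1/d]^d$. They meet that requirement after dividing the arms and multiplying $\theta$ by $\sqrt d$.

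We identify subsets of $[d]$ with their indicator vectors. A **packing family** is a set $\mathcal X\subseteq\{0,1\}^d$ that contains all singletons and is closed under subsets. For such a family, Assumption 2.1 forces $\theta\ge0$.

**Definition 2.1 (Layers).** Repeatedly remove a largest arm contained in the remaining items, breaking ties arbitrarily. Call the removed sets *parts*. For $r=1,2,4,\dots$, *layer $r$* consists of the parts with size in $[r,2r)$. Let $n_r$ be their number and $F_r$ their union. Put
$$q=\max\{1,-p\},\qquad \Gamma_p(n_0)=\max\{r\,n_r^{q/2}:\ n_r\ge n_0\},$$
where an empty maximum is $0$.

The set $F_{\le r}=\bigcup_{r'\le r}F_{r'}$ is what remains when the largest available arm first has size below $2r$. Closure under subsets therefore gives
$$|x\cap F_{\le r}|<2r\qquad\text{for all }x\in\mathcal X. \tag{1}$$

**Definition 2.2 (Correlation gap).** For $w\in\operatorname{conv}\mathcal X$, let $Z_w$ contain each item $i$ independently with probability $w_i$. The correlation gap $\gamma$ is the least number such that $\mathbb E\max_{x\in\mathcal X}|x\cap Z_w|\ge\|w\|_1/\gamma$ for all such $w$.

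Matroids have $\gamma\le e/(e-1)$, and $\ell$-independence systems have $\gamma\le\ell+1$ (see Yan, 2011). The latter include intersections of $\ell$ matroids and, with $\ell=2$, matchings.

**Notations.** We write $L=\log_2(4dT)$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide constants and powers of $L$ that depend only on $p$. Positive constants $c$ are absolute, and $c_p$ depends only on $p$.

## 3 Our Algorithm: FairPack

FairPack is built around any policy $\mathsf A$ whose expected cumulative regret over $T$ rounds is at most $G$ on every instance. Put $H=G+\sigma\sqrt T$.

Time is divided into groups of three rounds. Three arms are chosen at the start of each group and played in uniformly random order. In group $j$, one of them is the $j$-th action of $\mathsf A$, which sees only its own rewards. The other two depend on the phase.

### 3.1 Phase I (Search and Serve)

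Phase I runs the subroutine below with budgets $b=0,1,2,4,\dots$ in succession. The second arm of each group is the next pull of the current run. The third is the output of the latest completed run.

> **Search$(b)$**
>
> 1. Choose a non-empty layer $r$ uniformly. Choose $k$ uniformly among $0$ and the powers of two in $[1,n_r]$.
> 2. If $k=0$ or $k>b$, return a uniformly random part of the layer.
> 3. Draw $k$ distinct parts of the layer uniformly. For each, pull $u=\lfloor b/k\rfloor$ independent uniformly random subsets of it.
> 4. For each item $i$ in a drawn part, set $\widehat\theta_i=\frac2u\sum\pm y$. The sum is over the rewards $y$ of that part, with sign $+$ when $i$ was included.
> 5. Put $\beta=4\sigma\sqrt{\ln(4d)/u}$. Return an arm that maximizes the sum of $(\widehat\theta_i-\beta)_+$ over its tested items.

Any unused budget is spent on arbitrary arms. Phase I ends once the total reward observed by $\mathsf A$ reaches $8H$.

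### 3.2 Phase II (Replay)

In group $j$, the second and third arms are drawn uniformly from the first $j$ actions of $\mathsf A$. Neither phase uses the value of $p$.

## 4 Theoretical Results

**Theorem 4.1 (Lower bound for each packing family).** *Let $\mathcal X$ be a packing family with correlation gap $\gamma$. For $p\le1$ and $T\ge\sigma^2d^{q+3}$,*
$$\mathfrak R_T^p(\mathcal X)\ \ge\ \frac{c_p}{\gamma^{1+q/2}}\cdot\frac{\sigma\,\Gamma_p(48\gamma)}{\sqrt T}.$$
*The same bound holds for the arm set $\operatorname{conv}\mathcal X$.*

**Theorem 4.2 ($p$-mean regret of FairPack).** *Let $\mathcal X$ be any packing family, and choose $\mathsf A$ with $G\le T\,\mathfrak R^1_T(\mathcal X)+1$. For every $p\le1$ and $n_0\ge1$, FairPack satisfies*
$$\mathrm R_T^p=\widetilde O\Big(n_0^q\Big(\mathfrak R_T^1(\mathcal X)+\frac\sigma{\sqrt T}\Big)+\frac{\sigma\,\Gamma_p(n_0)}{\sqrt T}\Big).$$
*It also satisfies $\mathrm R_T^p=\widetilde O(\sigma\Gamma_p(1)/\sqrt T)$.*

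**Corollary 4.1 (Characterization).** *Let $\mathcal X\ne\{0,1\}^d$ be a packing family with $\gamma=O(1)$. For $p\le1$ and $T\ge\sigma^2d^{q+3}$,*
$$\mathfrak R_T^p(\mathcal X)=\widetilde\Theta\Big(\mathfrak R_T^1(\mathcal X)+\frac{\sigma\,\Gamma_p(48\gamma)}{\sqrt T}\Big).$$
*For $-1\le p\le1$ this is $\widetilde\Theta(\mathfrak R_T^1(\mathcal X))$. If a layer with at least $48\gamma$ parts attains $\Gamma_p(1)$, it is $\widetilde\Theta(\sigma\Gamma_p(1)/\sqrt T)$.*

**Examples.** In the table, $d/m$ and $v$ exceed an absolute constant, and logarithms are suppressed.

| Arms | Greedy parts | $\sqrt T\,\mathfrak R_T^p/\sigma$ |
|---|---|---|
| At most $m$ of $d$ items | about $d/m$ of size $m$ | $m\,(d/m)^{q/2}$ |
| Matchings in $K_{v,v}$ | $v$ of size $v$ | $v^{1+q/2}$ |
| Forests in $K_v$, $v$ even | $v/2$ of size $v-1$ | $v^{1+q/2}$ |

Partition matroids realize every non-increasing sequence of part sizes. The exponent of $d$ can therefore have any number of breakpoints as a function of $p$.

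**Remark 4.1.** Theorem 4.1 needs some dependence on $\gamma$. Suppose the arms are the subsets of $n$ disjoint sets of size $r$. Playing only the maximal arms gives an $n$-armed bandit, whereas $\Gamma_p(1)\asymp rn^{q/2}$.

Call a compact set $\mathcal X\subset\mathbb R_+^d$ *down-closed* if $0\le x'\le x\in\mathcal X$ implies $x'\in\mathcal X$.

**Corollary 4.2 (Worst case under free disposal).** *For $d\ge80$, $p\le1$ and $T\ge\sigma^2d^{q+3}$,*
$$\sup_{\mathcal X}\ \mathfrak R^p_T(\mathcal X)=\widetilde\Theta\Big(\frac{\sigma\,d^{\max\{1,-p/2\}}}{\sqrt T}\Big),$$
*whether the supremum is over packing families or over down-closed sets.*

**Comparison with earlier bounds.** On these classes and for $p<0$, the bound of Sarkar et al. (2026a) is loose by a factor $d^{\min\{1,|p|/2\}}$ in the worst case. It can be looser on a particular family. For matchings at $p=-2$ it gives $d^2$, while the true dependence is $d$. The $k$-armed rate of Sarkar et al. (2026b) is the first row of the table with $m=1$.

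### 4.1 Free Disposal Is Necessary

Let $\mathcal C^\downarrow$ denote the family of all subsets of members of $\mathcal C$. When $\theta\ge0$, every added arm is dominated, so the two families have the same optimal reward.

**Theorem 4.3 (Lower bound without free disposal).** *Let $n$ exceed an absolute constant, let $r$ be a multiple of $n$, and put $d=rn$. There is a family $\mathcal C\subset\{0,1\}^d$ such that, for all $p<0$ and $T\ge\sigma^2d^{q+3}$,*
$$\mathfrak R_T^p(\mathcal C)\ \ge\ \frac{c_p\,\sigma\,r\,n^{1/4+|p|/2}}{(\ln n)^{1+|p|/2}\sqrt T},\qquad\text{while}\qquad \mathfrak R_T^p(\mathcal C^\downarrow)=\widetilde O\Big(\frac{\sigma\,r\,n^{q/2}}{\sqrt T}\Big).$$
*The lower bound holds even if the learner is told that $\theta\ge0$.*

The two rates separate for every $p<-1/2$, and their ratio is $\widetilde\Omega(n^{1/4})$ for $p\le-1$. At $r=n=\sqrt d$ the lower bound has dimension dependence $d^{(5+2|p|)/8}$. For $-5/2<p<-3/2$ this exceeds both previously known lower bounds, as well as the rate of every down-closed set.

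## 5 Proof Techniques

All three theorems concern the fraction of $\mu$ that can be secured by a given time. Suppose each item has weight $0$ or $\Delta$, and call it *good* in the second case. Measure time in units of $\sigma^2/\Delta^2$ pulls.

*Proof sketch (Theorems 4.1 and 4.2).* Consider a layer with $n$ parts of size $r$. With free disposal, about one unit of time tests all items of a part in parallel. Thus $s$ units find a fraction $s/n$ of the optimal arm. Conversely, make each item good independently with probability $1/n$. By (1), a pull touches fewer than $2r$ items of the layer, and this limits the fraction to $O(\gamma(1+s)/n)$. Summing its inverse powers over time gives the rate.

*Proof sketch (Theorem 4.3).* The arms are $e^{\sqrt n}$ random sets of size about $n$ among $n^2$ items, and one of them is the good set. Repeating one arm reveals how many good items it holds, but not which ones. To locate them the learner must pull overlapping arms. In this family, $o(\sqrt n)$ arms overlap in only $o(n)$ items, so very few good items can be located. The family is also too large for the optimal arm to be identified outright in that time. The reward therefore stays at $\widetilde O(\mu/n)$ for nearly $\sqrt n$ units of time instead of one.

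Appendices B–D contain the full proofs.

## 6 Conclusion

Under free disposal and a bounded correlation gap, a greedy partition determines the price of fairness for every $p$, up to logarithms. Without free disposal the price can be polynomially larger. We have not determined the minimax exponent for arbitrary arm sets, nor whether $n^{1/4}$ is the largest possible loss in Theorem 4.3. A family-by-family formula for unbounded correlation gap also remains open.

# Appendix

## A Related Works

**Works on Nash and $p$-mean regret.** Nash regret is due to Barman et al. (2023), its linear version to Sawarni et al. (2023), and $p$-mean regret to Krishna et al. (2025). Our two-phase structure with a data-dependent stopping rule follows Sarkar et al. (2026a).

The closest result is the $k$-armed characterization of Sarkar et al. (2026b). We borrow three ideas from it: exploring a growing random subset, pairing exploratory pulls with safer ones, and turning a period of low reward into a regret lower bound by convexity.

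**Works on combinatorial bandits.** Average regret under full-bandit feedback is studied by Cesa-Bianchi and Lugosi (2012) and Audibert et al. (2014). Our coordinatewise change of measure is in the style of the latter. Estimating all items of a bundle in parallel is the classical weighing design, used in bandits by Rejwan and Mansour (2020). Replaying a random past action is a standard device (Bubeck et al., 2009). The correlation gap comes from Agrawal et al. (2010).

**Works on slow initial learning.** Rajaraman et al. (2023) study learning trajectories in ridge bandits. Lattimore and Hao (2021) show that an adaptive learner can raise its rate of information gain over time, which Appendix D has to rule out for our family. Comparing a planted model with an unplanted one is familiar from random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008).

## B Lower Bound for Packing Families

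**Lemma B.1.** *Let $p<0$, $0<\varepsilon\le1/4$ and $T\varepsilon^{|p|}\le\tau\le T$. Suppose that, under a finitely supported prior on $\theta$, a policy satisfies $\mathbb E\,m_t\le\varepsilon\,\mathbb E\mu$ for all $t\le\tau$. Then $\mathrm R^p_T\ge c_p\,\mathbb E\mu$ for some $\theta$ in the support.*

*Proof.* Let $\bar m=\tau^{-1}\sum_{t\le\tau}m_t$. Then $\mathbb E[\mu-\bar m/(2\varepsilon)]\ge\mathbb E\mu/2$. Hence some $\theta$ has both $\mu\ge\mathbb E\mu/2$ and $\bar m\le2\varepsilon\mu$. For this $\theta$, Jensen's inequality and $m_t\le\mu$ give
$$\frac1T\sum_{t=1}^T\Big(\frac\mu{m_t}\Big)^{|p|}\ge1+\frac\tau T\big((2\varepsilon)^{-|p|}-1\big)\ge1+2^{-|p|}-4^{-|p|}.$$
The $p$-mean is therefore at most $(1-c_p)\mu$. ∎

**Lemma B.2.** *Fix a layer $r$ with $n=n_r\ge2$. Let $Z$ contain each item of $F_r$ independently with probability $1/n$. Let $\theta=\Delta Z$, with $N(0,\sigma^2)$ noise, and put $s=\tau\Delta^2/\sigma^2$. Every policy on $\operatorname{conv}\mathcal X$ satisfies*
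$$\mathbb E\langle x_t,Z\rangle\le(8+4s)\,r/n\qquad\text{for all }t\le\tau.$$

*Proof.* Fix $i\in F_r$. Let $P_0$ and $P_1$ be the joint laws of $Z\setminus\{i\}$ and the first $\tau$ rounds, given $i\notin Z$ and $i\in Z$ respectively. Then
$$\int\big(\sqrt{dP_0}-\sqrt{dP_1}\big)^2\le\mathrm{KL}(P_0\|P_1)=\frac{\Delta^2}{2\sigma^2}\sum_{t'\le\tau}\mathbb E_0\,x_{t',i}^2 .$$
Use $dP_1\le2\,dP_0+2(\sqrt{dP_0}-\sqrt{dP_1})^2$, together with $x_{t,i}\in[0,1]$ and $\Pr\{i\notin Z\}\ge1/2$. This gives
$$\mathbb E_1x_{t,i}\le4\,\mathbb Ex_{t,i}+\frac{2\Delta^2}{\sigma^2}\sum_{t'\le\tau}\mathbb Ex_{t',i}.$$
Multiply by $1/n$, sum over $i\in F_r$, and apply (1). ∎

**Proof of Theorem 4.1.** Take a layer with $n=n_r\ge48\gamma$ and the prior of Lemma B.2. The vector $F_r/n$ is the average of the layer's parts, so it lies in $\operatorname{conv}\mathcal X$ and has $\ell_1$-norm at least $r$. Hence $\mathbb E\mu\ge\Delta r/\gamma$, and
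$$\mathbb E\,m_t\le\frac{\gamma(8+4s)}n\,\mathbb E\mu\qquad(t\le\tau).$$

For $p\ge-1$, take $\tau=T$ and $s=n/(12\gamma)$. The factor above is at most $1/2$. So some instance has average regret at least
$$\frac{\Delta r}{2\gamma}=\frac{\sigma r}{2\gamma}\sqrt{\frac n{12\gamma T}},$$
and its $p$-mean regret is no smaller.

For $p<-1$, take $s=1$, $\varepsilon=12\gamma/n\le1/4$ and $\tau=\lceil T\varepsilon^q\rceil\le2T\varepsilon^q$. Lemma B.1 gives regret at least $c_p\sigma r/(\gamma\sqrt\tau)$, which is the claimed bound.

In both cases the condition on $T$ gives $\Delta\le1/d$, so the instances are admissible. ∎

## C Regret Analysis for FairPack

Fix an instance with $\mu>0$ and an optimal arm $x^*$.

### C.1 Phase I Analysis

There are at most $L$ layers, so some layer $r$ has $\langle x^*\cap F_r,\theta\rangle\ge\mu/L$. For this layer, put
$$n=n_r,\qquad \tau_0=\frac{\sigma^2r^2}{\mu^2}\ge1,\qquad \rho(b)=\min\Big\{1,\frac{1+b/\tau_0}n\Big\}.$$

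**Lemma C.1.** *The output of Search$(b)$ has expected reward at least $cL^{-6}\mu\,\rho(b)$.*

*Proof.* Each pair $(r,k)$ is chosen with probability at least $L^{-2}$, and no arm has negative mean. It therefore suffices to find one good choice of $k$ in our layer.

The choice $k=0$ earns at least $\mu/(Ln)$. This proves the claim when $b<u_0:=\lceil1024L^3\tau_0\rceil$.

Otherwise, let $k$ be the largest power of two not exceeding $\min\{n,b/u_0\}$. Then $u\ge u_0$, so $4r\beta\le\mu/(2L)$. Each signed reward in Step 4 has mean $\theta_i/2$ and variance proxy $1+\sigma^2\le2\sigma^2$. Given the drawn parts, a union bound shows that all tested items satisfy $|\widehat\theta_i-\theta_i|\le\beta$ with probability at least $1/2$.

On that event, $\theta_i-2\beta\le(\widehat\theta_i-\beta)_+\le\theta_i$. The output then earns at least the sum of $(\theta_i-2\beta)_+$ over the tested items of $x^*$. Each item of $F_r$ is tested with probability $k/n$. By (1), the expected reward is at least
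$$\frac k{2n}\Big(\frac\mu L-4r\beta\Big)\ge\frac{k\mu}{4Ln}.$$
Since $k\ge\frac12\min\{n,b/u_0\}$, the lemma follows. ∎

### C.2 Combining the Phases

**Lemma C.2.** *FairPack satisfies $\sum_t(\mu-m_t)=O(HL)$, and $m_t\ge cL^{-6}\mu\,\rho(t)$ for every $t$.*

*Proof.* Let $Y_j$ be the total reward of the first $j$ actions of $\mathsf A$. Regret is non-negative in each round, so these actions have expected total regret at most $G$. Consequently a replayed arm in group $j$ has expected regret at most $G/j$, and
$$\mathbb E(j\mu-Y_j)_+\le G+\sigma\sqrt T=H.$$

*Total regret.* By Markov's inequality, $\Pr\{Y_j<8H\}\le16H/(j\mu)$, the bound being trivial when $j\mu\le16H$. The expected number of Phase I groups is thus at most $1+O(HL/\mu)$, and each costs at most $3\mu$. The actions of $\mathsf A$ and the replays cost $O(GL)$ in total.

*Each round.* Let round $t$ lie in group $j$, and let $A$ be the event that this group is in Phase II.

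Suppose $\Pr\{A\}\ge1/2$. If $j\mu\le4H$, then $A$ would require a partial sum of the noise seen by $\mathsf A$ to reach $4H$. By Kolmogorov's inequality this has probability at most $1/16$. Hence $j\mu>4H$, and
$$m_t\ge\tfrac23\big(\mu\Pr\{A\}-G/j\big)\ge\mu/6.$$

Suppose instead that $\Pr\{A\}<1/2$. The event $A$ depends only on the transcript of $\mathsf A$, so conditioning on its complement leaves the law of the Search runs unchanged. The latest completed run has budget $0$ if $j=1$, and budget at least $j/4$ otherwise. Given Phase I, its output is played in round $t$ with probability $1/3$. Lemma C.1, $t\le3j$ and $\tau_0\ge1$ complete the proof. ∎

### C.3 Average Regret

**Lemma C.3.** *With $W=\max_r r^2n_r$, we have $\mathfrak R^1_T(\mathcal X)=\widetilde O(\sigma\sqrt{W/T})$.*

*Proof.* We use the following design theorem (see Lattimore et al., 2020). A finite set of vectors spanning $k$ dimensions carries a distribution, with support size $O(k\log(2k))$ and second-moment matrix $V$, such that $v^\top V^{-1}v\le2k$ on the whole set.

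Fix a non-empty $\mathcal Y\subseteq\mathcal X$. For each dyadic $r$, group its arms by their intersection with $F_{\le r}$. Let $\pi_r(x)\in\mathcal Y$ be a fixed representative of the group of $x$, and let $\pi_{1/2}$ be a constant arm of $\mathcal Y$. Then
$$x-\pi_{1/2}=\sum_r\big(\pi_r(x)-\pi_{r/2}(x)\big).$$

By (1), the $r$-th summand takes at most $(d+1)^{2r}$ values. It is supported on the layers $r'\ge r$, which hold at most $\sum_{r'\ge r}2W/r'\le4W/r$ items. In particular $d\le4W$.

Each such difference can be measured by two pulls in $\mathcal Y$. Apply the design theorem and least squares for each $r$ separately. The dimension times the logarithm of the number of vectors is $O(WL)$. So, for $\epsilon\le1$, a total of $\widetilde O(\sigma^2W/\epsilon^2)$ pulls in $\mathcal Y$ estimates all its means within $\epsilon$, up to a common shift, with probability $1-T^{-2}$.

Do this for $\epsilon=1,\frac12,\frac14,\dots$, each time keeping the arms within $2\epsilon$ of the empirical best. If all estimates are accurate, an optimal arm survives and each pull at accuracy $\epsilon$ has regret $O(\epsilon)$. For any $\epsilon_0>0$, the cumulative regret is then $\widetilde O(\sigma^2W/\epsilon_0+T\epsilon_0)$. Optimize over $\epsilon_0$. ∎

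### C.4 Proof of Theorem 4.2

By monotonicity in $p$, it suffices to treat $p=-q\le-1$. Put $S=\sum_t((\mu/m_t)^q-1)$. Then
$$\mathrm R^p_T=\mu\big(1-(1+S/T)^{-1/q}\big)\le\min\{\mu,\ \mu S/T\}.$$
We use Lemma C.2 with the inequality $z^{-q}-1\le qz^{-q}(1-z)$ for $0<z\le1$.

If $n<n_0$, then $\rho\ge1/n_0$ throughout, and $S=\widetilde O(n_0^qH/\mu)$.

If $n\ge n_0$, the rounds $t>n\tau_0$ have $\rho(t)=1$ and contribute $\widetilde O(H/\mu)$. The earlier rounds contribute at most
$$\widetilde O\Big(\tau_0n^q\int_0^n(1+z)^{-q}\,dz\Big)=\widetilde O\big(\sigma^2\Gamma_p(n_0)^2/\mu^2\big).$$

In both cases, $\min\{\mu,a/\mu\}\le\sqrt a$ yields
$$\mathrm R_T^p=\widetilde O\big(n_0^qH/T+\sigma\Gamma_p(n_0)/\sqrt T\big). \tag{2}$$
This is the first claim. The second follows from $n_0=1$, Lemma C.3 and $\sqrt W\le\Gamma_p(1)$. ∎

### C.5 Proofs of the Corollaries

**Corollary 4.1.** Take $n_0=48\gamma$ and combine Theorems 4.1 and 4.2. It remains only to show that $\mathfrak R_T^1\ge c\sigma/\sqrt T$.

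Let $Q$ be a minimal set that is not an arm, and pick distinct $i,i'\in Q$. Consider $\theta=\Delta(Q\setminus\{i\})$ and $\theta'=\Delta(Q\setminus\{i'\})$ with $\Delta=\sigma/\sqrt T$. Every arm has regret at least $\Delta$ under one of them. The two transcripts have KL divergence at most $1/2$, so Pinsker's inequality gives the bound. ∎

**Corollary 4.2.** For the lower bound, apply Theorem 4.1 to the sets of at most $m$ items, or to their convex hull, with $m=1$ and $m=\lfloor d/80\rfloor$. For packing families, $rn_r\le d$ gives $\Gamma_p(1)\le d^{\max\{1,q/2\}}$, which proves the upper bound.

For a down-closed set, let $a_i=\max_{x\in\mathcal X}x_i$. Regard the vectors $2^{-k}a_ie_i$, for $0\le k\le\lceil\log_22d\rceil$, as items. The sets of items whose sum lies in $\mathcal X$ form a packing family on $O(d\log d)$ items.

Since $a_i\theta_i\le\mu$, the coordinates with $x_i^*<a_i/(2d)$ contribute at most $\mu/2$. Rounding the others down loses at most a factor of two. So the packing family has optimal reward at least $\mu/4$.

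Run Search on this family, and run $\mathsf A$ on $\mathcal X$ itself with the standard guarantee $G=\widetilde O(\sigma d\sqrt T)$ (Abbasi-Yadkori et al., 2011). Lemmas C.1 and C.2 change only by constants. Then (2) with $n_0=1$ gives the result. ∎

## D Lower Bound Without Free Disposal

Throughout, $n$ exceeds an absolute constant. Put
$$\lambda=\ln n,\qquad K=\lfloor e^{\sqrt n}\rfloor,\qquad\psi(j)=j^2+3j\sqrt n.$$
Let $\nu$ be the law of a random subset of $[n^2]$ that contains each item independently with probability $1/n$.

### D.1 The Arm Set

**Lemma D.1.** *There are sets $C_1,\dots,C_K\subseteq[n^2]$ with the following properties.*

*(a) Each has size in $[n/2,2n]$, and the first $\lceil3n\lambda\rceil$ of them cover $[n^2]$.*

*(b) For every $j$, any $j$ of them cover at most $\psi(j)$ items more than once.*

*(c) For all polynomials $f,g$ of degree at most two on $\{0,1\}^{n^2}$, the fraction of the sets lying in $\{f>0,\,g\ge0\}$ is within $K^{-1/3}$ of its $\nu$-measure.*

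*Proof.* Draw the sets independently from $\nu$. Property (a) fails with probability at most $2Ke^{-n/8}+1/n$.

For $j$ fixed indices, the number of items covered more than once is binomial with mean at most $j^2/2$. It exceeds $\psi(j)$ with probability at most $e^{(e-1)j^2/2-\psi(j)}\le K^{-3j}$. So (b) fails with probability at most $\sum_{j\ge1}K^{-2j}$.

The sets in (c) form a class of VC dimension $O(n^4)$. For a class of VC dimension $v$, the expected uniform deviation of the empirical measure of $K$ samples is $O(\sqrt{v/K})$ (Vershynin, 2018, Theorem 8.3.23). By Markov's inequality, (c) fails with probability $o(1)$. ∎

Let $\mathcal C_0=\{C_1,\dots,C_K\}$. Its members are distinct by (a) and (b). They affinely span $\mathbb R^{n^2}$ by (c), since a hyperplane has $\nu$-measure at most $1-1/n$.

Now fix an integer $\tau\ge n$ and put
$$s=\frac{\sqrt n}{10^4\lambda^2},\qquad\kappa^2=\frac s\tau,\qquad B=30\lambda.$$
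Consider any policy that pulls $x_t\in\mathcal C_0$ and observes
$$y_t=\kappa|x_t\cap Z|+\xi_t,\qquad t\le\tau,$$
where the $\xi_t$ are independent standard Gaussians. Items of $Z$ are called good.

### D.2 An Independent Target

**Lemma D.2.** *If $Z\sim\nu$, then $\Pr\{|x_t\cap Z|>B\}\le n^{-9}$ for every $t\le\tau$.*

*Proof.* Put $\eta=1/(200\lambda)$, $u=\lfloor\eta/\kappa^2\rfloor\ge1$ and $J=\tau/u$. Then $J\le2s/\eta\le\sqrt n/\lambda$. Call the first $u$ pulls of each arm *early*. The *load* of an item is the number of early pulls so far that contain it.

We analyse an observer who sees the policy's random seed and history, and receives two kinds of extra information after each round.

1. For each item whose load has just reached $2u$, its membership in $Z$ is *disclosed*, one item at a time.
2. Then, if the arm just played has reached $u$ pulls, it is *announced*: the observer learns how many good items it contains.

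The policy does not receive this information. At most $J$ arms are announced. An item in two announced arms has load at least $2u$, so it was disclosed before the second announcement.

A *probe* halts this process at a stopping time and names an unannounced arm $a$, using only the observer's information. It then discloses the remaining items of $a$ one at a time. Steps 1–3 apply to the process extended by any fixed probe.

**Step 1: Few items are disclosed.** Let $U$ be the set of items whose load reaches $2u$. Given the history, select each arm independently with probability equal to its number of early pulls divided by $u$. The number $X$ of selected arms has $\mathbb EX\le J$ and $\mathbb EX^2\le J^2+J$.

The number of selected arms containing a given item of $U$ is a sum of independent Bernoulli variables whose means total at least $2$. By the Chernoff bound, it is at least $2$ with probability at least $1-e^{-1/4}>1/5$. Property (b) now gives, for every history,
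$$|U|\le5\,\mathbb E\psi(X)=O(n/\lambda).$$

Also by (b), at most $\psi(J+1)=O(n/\lambda)$ items of the probed arm lie in announced arms. These items and $U$ together number at most $n/100$. The probe discloses at most $2n$ further items, and none of those lies in an announced arm.

**Step 2: Undisclosed items are unlikely to be good.** Split the undisclosed items into classes: one for each announced arm, and an *outside* class for the items in none. By Step 1 and (a), the class of an announced arm has at least $n/4$ items, and the outside class has at least $n^2/2$.

Let $\mathcal G$ be the event that $|Z|\le2n$ and that, for every ordered pair of items $i,i'$, the sum
$$M_t^{i,i'}=\kappa\sum_{t'\le t}(x_{t',i}-x_{t',i'})\,\xi_{t'}$$
stays at most $1$ as long as it has at most $4u$ non-zero terms. The stopped martingale has total conditional variance at most $4\eta$. The exponential maximal inequality gives
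$$\Pr\{\mathcal G^c\}\le e^{-n/3}+n^4e^{-1/(8\eta)}\le n^{-20}.$$
Write $\mathcal F$ for the observer's current information. By Doob's inequality, except with probability $n^{-10}$,
$$\Pr\{\mathcal G^c\mid\mathcal F\}\le n^{-10}\quad\text{at all times.} \tag{3}$$

Fix $\mathcal F$ and two items $i,i'$ in the same class. For a target with $i\in Z$ and $i'\notin Z$, consider exchanging the two items. This preserves the prior probability, all disclosures, and the mean of every announced arm. It changes the mean only on early pulls that contain exactly one of $i,i'$. There are at most $4u$ such pulls, because undisclosed items have load at most $2u$.

The logarithm of the posterior ratio of the original target to the exchanged one is therefore at most $M_t^{i,i'}+2\eta$. Here $M_t^{i,i'}$ is a function of $\mathcal F$ and the original target. When $M_t^{i,i'}\le1$, the ratio is at most $3$. Writing $p_i=\Pr\{i\in Z\mid\mathcal F\}$ and summing over targets, we obtain
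$$p_i\le3p_{i'}+\Pr\{\mathcal G^c\mid\mathcal F\}.$$

Now average over $i'$ in the class. Suppose that the bound in (3) holds and that every announced arm has at most $B$ good items. Then $\mathbb E[|Z|\mid\mathcal F]\le2n+1$, and
$$p_i\le13B/n\ \text{ for every undisclosed item},\qquad p_i\le13/n\ \text{ in the outside class}. \tag{4}$$

**Step 3: A probe finds few good items.** Stop the process as soon as (3) fails or an announcement exceeds $B$. Let $D$ count the good items disclosed before stopping. Let $P$ be the sum of the probabilities $p_i$ just before each disclosure. By Step 1 and (4),
$$P\le\frac n{100}\cdot\frac{13B}n+2n\cdot\frac{13}n\le\frac B4.$$
The process $\exp(D-(e-1)P)$ is a supermartingale, so $\Pr\{D>B\}\le e^{-B/2}=n^{-15}$.

Every item of the probed arm is disclosed by the end of the probe. Hence, with probability at least $1-2n^{-10}$, either the probed arm has at most $B$ good items or an earlier announcement exceeded $B$.

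**Step 4: Conclusion.** For each $j\le J$, apply Step 3 to the $j$-th announced arm, probed just before its announcement. The probability that any announcement exceeds $B$ is then at most $2Jn^{-10}$. Apply Step 3 once more to $x_t$ after round $t-1$, if that arm is unannounced. The total failure probability is at most $2(J+1)n^{-10}\le n^{-9}$. ∎

### D.3 Planting the Target Among the Arms

**Lemma D.3.** *If $Z$ is uniform on $\mathcal C_0$, then $\mathbb E|x_t\cap Z|\le B+1$ for every $t\le\tau$.*

*Proof.* Let $\mathbb E_0$ refer to the experiment in which all rewards are pure noise. The likelihood ratio of the first $t-1$ rounds under target $z$, relative to this experiment, is
$$\mathcal L(z)=\exp\sum_{t'<t}\Big(\kappa y_{t'}\langle x_{t'},z\rangle-\tfrac12\kappa^2\langle x_{t'},z\rangle^2\Big).$$

First let $Z\sim\nu$, and put $v_{t'}=\kappa|x_{t'}\cap Z|$. By Lemma D.2, the rounds with $|x_{t'}\cap Z|>B$ contribute at most $4sn^{-7}$ in expectation to $\sum v_{t'}^2$. So $\sum v_{t'}^2\le sB^2+1$ except with probability $n^{-6}$.

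Moreover,
$$\mathcal L(Z)\exp\Big(-\sum v_{t'}^2\Big)=\exp\sum\big(v_{t'}\xi_{t'}-v_{t'}^2/2\big)$$
has mean one, so it is at most $n^2$ except with probability $n^{-2}$. Since $sB^2=0.09\sqrt n$, we conclude that
$$\Pr_{Z\sim\nu}\big\{\mathcal L(Z)\le K^{1/4},\ |x_t\cap Z|\le B\big\}\ge1-2n^{-2}. \tag{5}$$

Define
$$\phi(z)=\min\{\mathcal L(z),K^{1/4}\}\,\mathbf 1\{|x_t\cap z|\le B\}.$$
For every history, $\ln\mathcal L$ is a quadratic polynomial in $z$. Each superlevel set of $\phi$ is therefore of the form in (c). Integrating (c) over the levels in $[0,K^{1/4}]$ shows that the average of $\phi$ over $\mathcal C_0$ is at least $\int\phi\,d\nu-K^{-1/12}$.

Consequently, for $Z$ uniform on $\mathcal C_0$,
$$\Pr\{|x_t\cap Z|\le B\}\ \ge\ \mathbb E_0\frac1K\sum_j\phi(C_j)\ \ge\ \mathbb E_0\int\phi\,d\nu-K^{-1/12}\ \ge\ 1-3n^{-2}.$$
The last step changes measure back and uses (5). Since $|x_t|\le2n$, the lemma follows. ∎

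### D.4 Proof of Theorem 4.3

Let $k=r/n$, and let $\mathcal C=\mathcal C_0^k$ be the product of $k$ copies on disjoint sets of items. Its dimension is $kn^2=d$, and its arms have sizes in $[r/2,2r]$.

**Lower bound for $\mathcal C$.** Put
$$\varepsilon=\frac{2(B+1)}n\le\frac14,\qquad\tau=\lceil T\varepsilon^{|p|}\rceil,\qquad\Delta=\sigma\sqrt{s/\tau}.$$
The condition on $T$ ensures that $\tau\ge n$ and $\Delta\le1/d$. Draw $Z$ uniformly from $\mathcal C$ and let $\theta=\Delta Z$, with $N(0,\sigma^2)$ noise. The arm $Z$ shows that $\mu\ge\Delta r/2$.

Condition on the components of $Z$ in all copies but one. Their contribution to each reward can be simulated. So any policy for $\mathcal C$ induces a policy for the remaining copy, with $\kappa=\Delta/\sigma$. Applying Lemma D.3 to each copy gives
$$\mathbb E\,m_t\le\Delta k(B+1)\le\varepsilon\,\mathbb E\mu\qquad(t\le\tau).$$
By Lemma B.1, some instance has regret at least
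$$c_p\Delta r\ \ge\ c_p'\,\sigma r\sqrt{\frac{s}{T\varepsilon^{|p|}}}\ \ge\ \frac{c_p''\,\sigma\,r\,n^{1/4+|p|/2}}{\lambda^{1+|p|/2}\sqrt T}.$$

**Upper bound for $\mathcal C^\downarrow$.** By (a), $\lceil3n\lambda\rceil$ arms cover all $d$ items, so $\mathcal C^\downarrow$ is a packing family. Each greedy step removes at least a $1/\lceil3n\lambda\rceil$ fraction of the remaining items. There are therefore $\widetilde O(n)$ parts, each of size at most $2r$. Thus $\Gamma_p(1)=\widetilde O(rn^{q/2})$, and Theorem 4.2 completes the proof. ∎
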